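# Risk Aversion Meets Adaptivity: The Exact Sample Exponent of Batched Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-averse reinforcement learning (RL) with the entropic risk measure in linear Markov decision processes. For horizon $H$ and risk parameter $\beta<0$, the offline algorithms of Zhang et al. (2024) use about $e^{2|\beta|H}$ well-covering trajectories, while the tabular rate is $e^{|\beta|H}$. We show that this gap is governed by the number of rounds in which data are collected. With $B$ rounds, the minimax sample complexity at constant accuracy is
$$\exp\Big(\frac{2^B}{2^B-1}\,|\beta|H\Big)$$
up to polynomial factors. Thus the exponent $2$ cannot be improved offline, even by a learner that designs its own behavior policy. One follow-up round lowers it to $4/3$, and about $\log_2(|\beta|H)$ rounds are necessary and sufficient for the tabular rate. Our bounds also determine the dependence on the accuracy and the trade-off between offline and follow-up data. For every $B$, the lower bound holds with two states and twelve features.

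## 1 Introduction

Risk-averse RL is intended for applications in which bad outcomes are costly. In such applications a deployed policy can seldom be revised after every episode, so learning relies on one dataset or a few. Zhang et al. (2024) analyzed the offline problem in linear Markov decision processes (MDPs) for the entropic objective
$$V^\pi=\frac1\beta\log\mathbb E_\pi\Big[e^{\beta\sum_{h=1}^Hr_h}\Big].$$
Given $K$ trajectories with good feature coverage, their algorithms have suboptimality $\frac{e^{|\beta|H}-1}{|\beta|\sqrt K}$ up to polynomial factors. Constant accuracy therefore takes about $e^{2|\beta|H}$ trajectories. They conjectured that this risk-sensitivity factor is necessary and left the lower bound open. For tabular problems, the sample complexity has since been shown to be $e^{|\beta|H}$ (Essakine and Vernade, 2026).

Their variance-aware algorithm suggests where an improvement might come from. It takes two datasets, estimates variances on the first, and uses the estimates to weight the second. Weighting can exploit only those low-variance samples that the data happen to contain. The first dataset could instead determine how the second is collected, and this step could be repeated. This leads to our question:

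> *How far can the exponent $2|\beta|H$ be lowered, and how many rounds of data collection does each improvement cost?*

**Contributions.** We answer this question for $\beta<0$. First, we prove a lower bound for every learner with $B$ rounds. For $B=1$ it confirms the conjectured factor, with $H-1$ in place of $H$, even when the learner chooses the behavior policy. The construction hides $B$ successive scales in a fixed number of coordinates, so the number of rounds required is not bounded by any function of the dimension. Second, we give an elimination algorithm that matches the lower bound. It starts from an ordinary offline dataset and needs no simulator. The resulting exponents are as follows.

| Rounds $B$ | 1 | 2 | 3 | 4 | general |
|---|---|---|---|---|---|
| Power of $e^{\lvert\beta\rvert H}$ | $2$ | $4/3$ | $8/7$ | $16/15$ | $2^B/(2^B-1)$ |

The bounds match up to logarithms and polynomials in the dimension, horizon, number of rounds and inverse coverage. We do not optimize these polynomials, and our algorithm is not computationally efficient.

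### 1.1 Related Work

Fei et al. (2020) proved the first regret bounds for entropic RL, and Fei et al. (2021) sharpened them through the exponential Bellman equation, which we also use. For tabular MDPs, the exponential rate is now known with a simulator in the discounted setting (Mortensen and Talebi, 2025; Bahrami et al., 2026a) and online in the episodic setting (Essakine and Vernade, 2026). Bahrami et al. (2026b) obtain the same exponential rate offline in discounted tabular MDPs, with an additional dependence on a minimum occupancy. Wang et al. (2026) give offline guarantees for optimized certainty equivalents, together with a tabular lower bound. From this literature we borrow the use of a rare transition to an absorbing bad state. None of these works studies the number of rounds.

Exponents involving $2^{-B}$ are familiar from regret minimization in batched bandits (Perchet et al., 2016; Gao et al., 2019). There they arise from the cost of playing bad arms, whereas we charge only for the final policy. The idea of revealing one layer of an instance per round comes from parallel and batched optimization (Nemirovski, 1994; Duchi et al., 2018). Zanette (2021) and Johnson et al. (2024) prove separations between batched and online RL under linear realizability, with hardness that grows with the dimension. Our instances are exact linear MDPs of constant dimension and constant coverage, whose risk-neutral versions are easy offline.

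Our upper bound is a small-loss bound. Bounds that scale with the optimal value are known online for linear MDPs (Wagenmaker et al., 2022) and offline under density-ratio coverage (Ayoub et al., 2024). The algorithm combines elimination by average Bellman error (Jiang et al., 2017) with barycentric spanners (Awerbuch and Kleinberg, 2008). The closest analogue of the gap between our two extreme exponents is in quantum tomography, where adaptivity improves infidelity quadratically by locating measurements with rare outcomes (Mahler et al., 2013; Chen et al., 2023).

## 2 Preliminaries

**Linear MDP.** We use the model of Zhang et al. (2024), with a finite action set of arbitrary size. Episodes have length $H$ and start at a fixed state $s_1$. For a known feature map $\phi$ into $\mathbb R^d$, the deterministic rewards and the transitions are
$$r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1],\qquad \mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot).$$
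Here $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\int\|\mu_h(s)\|\,ds\le\sqrt d$. Both $\theta_h$ and $\mu_h$ are unknown. For a scalar- or vector-valued function $g$ of the state, write $\mu_hg=\int\mu_h(s)g(s)^\top ds$.

**Risk-Averse Objective.** Fix $\beta<0$ and define
$$\gamma_h=e^{\beta(r_1+\dots+r_h)},\qquad Z^\pi=\mathbb E_\pi[\gamma_H],\qquad Z^*=\min_\pi Z^\pi\ge e^{-|\beta|H},$$
with $\gamma_0=1$. The suboptimality $\mathrm{SubOpt}(\pi)=V^*-V^\pi$ satisfies
$$e^{|\beta|\,\mathrm{SubOpt}(\pi)}-1=\frac{Z^\pi-Z^*}{Z^*}.\tag{1}$$
The exponential Bellman equation gives $Z^*=Z_1^*(s_1)$, where $Z^*_{H+1}\equiv1$ and
$$Z_h^*(s)=\min_a\psi_h(s,a)^\top\mu_hZ^*_{h+1},\qquad \psi_h:=e^{\beta r_h}\phi .$$

**Batched Data Collection.** A *schedule* consists of positive integers $K_1\le\dots\le K_{B-1}$ and an arbitrary positive integer $K_B$. This includes equal budgets and every pair of budgets. Let $N=\sum_jK_j$.

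At the start of round $j$, the learner lists $K_j$ policies, using earlier data and its own randomness. It then receives one independent trajectory from each. After round $B$ it outputs a policy $\hat\pi$.

**Assumption 2.1 (Data Coverage).** The learner can request trajectories from a behavior policy $\pi^0$ satisfying $\mathbb E_{\pi^0}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$ for all $h$, where $\kappa>0$ is known.

The eigenvalue condition is Assumption 2.2 of Zhang et al. (2024). Taking traces shows $\kappa\le1/d$. Their offline setting is the case in which $B=1$ and only $\pi^0$ is run.

**Rate Function.** Given a schedule, define
$$v_1=1,\qquad v_{j+1}=\sqrt{v_j/K_j},\qquad \Psi(R)=\min_{1\le j\le B}\sqrt{\frac{R+R^2v_j}{K_j}}.$$
Informally, $v_j$ is the lowest variance level that a learner can locate before round $j$. Since $v_{j+1}$ is the geometric mean of $v_j$ and $1/K_j$, induction gives
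$$1/K_j\le v_{j+1}\le v_j\qquad(1\le j<B).\tag{2}$$
When every $K_j$ equals $K$,
$$\Psi(R)^2=\frac RK+\Big(\frac{R}{K^{1-2^{-B}}}\Big)^2.\tag{3}$$

## 3 Suboptimality Analysis of Risk-Averse RL

By (1), we need relative accuracy for a quantity that may be exponentially small. Since $\gamma_H\in[0,1]$, its variance under $\pi$ is at most $Z^\pi$. Better policies therefore produce less noisy data.

To use this at intermediate steps, we must be able to follow one surviving policy for a while and then switch to another. We therefore keep a separate candidate set at each step.

**Candidate Sets.** Let $\rho=1/N$. Let $\mathcal W$ be a maximal $\rho$-separated subset of
$$\{w:\ \|w\|\le\sqrt d,\quad 0\le\phi(s,a)^\top w\le1\text{ for all }s,a\}.$$
Then $|\mathcal W|\le(1+2\sqrt dN)^d$, and $\mu_hf$ lies within $\rho$ of $\mathcal W$ whenever $0\le f\le1$. For $w\in\mathcal W$, define
$$f_{h,w}(s)=\min_a\psi_h(s,a)^\top w\in[0,1].$$
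Let $\pi_{h,w}(s)$ be the minimizing action, with ties broken in a fixed order. At step $H+1$, every candidate set consists of one dummy element, whose function $f_{H+1}$ is identically $1$.

Working backward, choose $w_h^\circ\in\mathcal W$ within $\rho$ of $\mu_hf^\circ_{h+1}$, where $f^\circ_h=f_{h,w_h^\circ}$. A family $W=(W_h)_{h\le H}$ of subsets of $\mathcal W$ is *valid* if $w^\circ_h\in W_h$ for all $h$. Its policy class is
$$\Pi(W)=\{(\pi_{1,w_1},\dots,\pi_{H,w_H}):w_h\in W_h\}.$$
Define the weighted mean features and the *width* of $W$ by
$$m_h^\pi=\mathbb E_\pi[\gamma_h\phi(s_h,a_h)],\qquad \omega(W)=\max_{h\le H,\ \pi\in\Pi(W),\ w\in W_h}|\langle m_h^\pi,w-w_h^\circ\rangle|.$$
Note that $\|m_h^\pi\|\le1$ and $\omega(W)\le1$.

**Lemma 3.1.** *Let $W$ be valid, $\omega=\omega(W)$ and $\pi\in\Pi(W)$. Then $Z^\pi\le Z^*+2H(\omega+\rho)$. Moreover, for all $h\le H$, $w\in W_h$ and $w'\in W_{h+1}$,*
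$$\max\{\langle m_h^\pi,w\rangle,\ \langle m_h^\pi,\mu_hf_{h+1,w'}\rangle\}\le Z^*+3H(\omega+\rho).$$

**Lemma 3.2.** *Let $W$ be valid. Suppose that for every $h\le H$ and $w\in W_h$ there is $w'\in W_{h+1}$ such that $|\langle m_h^\pi,w-\mu_hf_{h+1,w'}\rangle|\le\iota$ for all $\pi\in\Pi(W)$. Then $\omega(W)\le H(\iota+\rho)$.*

The first lemma turns small width into small variance. The second turns accurate Bellman tests into small width. Each round applies both once.

## 4 Algorithm

Let $N_j=K_1+\sum_{i=2}^j\lceil K_i/2\rceil$. This will be the number of trajectories of $\pi^0$ available after round $j$. For a failure probability $\delta\in(0,1)$, set
$$L=\log\frac{10BdH|\mathcal W|}{\delta},\qquad \eta_j=\frac6\kappa\sqrt{\frac L{N_j}},\qquad k_j=\Big\lfloor\frac{K_j}{2dH}\Big\rfloor .$$
Thus $L=\tilde O(d)$. The trajectories of $\pi^0$, indexed by $i$, give the least-squares estimates
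$$\hat\mu_hg=\Lambda_h^{-1}\sum_i\phi(s^i_h,a^i_h)\,g(s^i_{h+1})^\top,\qquad\Lambda_h=\sum_i\phi(s^i_h,a^i_h)\phi(s^i_h,a^i_h)^\top .$$
For a deterministic policy $\pi$, put $g_h^\pi(s)=\psi_h(s,\pi_h(s))$. We estimate its weighted mean features by
$$\hat m_1^\pi=g_1^\pi(s_1),\qquad \hat m_{h+1}^\pi=(\hat\mu_hg^\pi_{h+1})^\top\hat m_h^\pi.\tag{4}$$

**Algorithm 1 (Risk-Averse Batched Elimination).** Initialize $W_h^1=\mathcal W$ for all $h\le H$. For $j=1,\dots,B$:

1. If $j=1$, collect $K_1$ trajectories of $\pi^0$. Recover each $\theta_h$ exactly from the noiseless rewards. Set $\mathcal P_h=\emptyset$ for all $h$.
2. If $j\ge2$, compute (4) from the earlier data. For each $h$, choose a set $\mathcal P_h\subseteq\Pi(W^j)$ of at most $d$ policies whose vectors form a barycentric spanner (Lemma D.3) of $\{\hat m_h^\pi:\pi\in\Pi(W^j)\}$. Run every policy in every $\mathcal P_h$ for $k_j$ episodes, and run $\pi^0$ for $\lceil K_j/2\rceil$ episodes.
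3. Compute $\hat\mu_h$ from all $N_j$ trajectories of $\pi^0$.
4. For $h=H,\dots,1$, let $W_h^{j+1}$ contain those $w\in W_h^j$ for which some $w'\in W_{h+1}^{j+1}$ satisfies
$$\|w-\hat\mu_hf_{h+1,w'}\|\le2\eta_j\tag{5}$$
and, for every $\pi\in\mathcal P_h$,
$$\Big|\sqrt{\hat{\mathbb E}_\pi[\gamma_h\phi(s_h,a_h)^\top w]}-\sqrt{\hat{\mathbb E}_\pi[\gamma_hf_{h+1,w'}(s_{h+1})]}\Big|\le3\sqrt{L/k_j}.\tag{6}$$
Here $\hat{\mathbb E}_\pi$ averages over the $k_j$ new trajectories of $\pi$.

Output any $\hat\pi\in\Pi(W^{B+1})$. If some $\Lambda_h$ is singular or a candidate set becomes empty, stop and output an arbitrary policy.

Round $j$ uses at most $K_j$ trajectories. The square roots make test (6) adapt to small variance without knowledge of $Z^*$.

## 5 Main Results

**Lower Bound.** The first theorem applies to every learner, including one that knows the rewards and the behavior policy.

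**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Fix $\beta<0$, $H\ge2$, $d\ge12$ and a schedule. There is a finite family of two-state, $d$-dimensional linear MDPs with common features, rewards and behavior policy, all satisfying Assumption 2.1 with $\kappa=1/(320d)$. For every learner, some member of the family satisfies*
$$e^{|\beta|\,\mathrm{SubOpt}(\hat\pi)}-1\ \ge\ \frac{c}{B^2}\big(1-e^{-|\beta|(H-1)}\big)\,\Psi\big(e^{|\beta|(H-1)}\big)$$
*with probability at least $1/3$.*

**Suboptimality Bound for Algorithm 1.** The same function $\Psi$ gives an upper bound.

**Theorem 5.2.** *Suppose Assumption 2.1 holds and $\min_jK_j\ge144dH^2L/\kappa^2$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$e^{|\beta|\,\mathrm{SubOpt}(\hat\pi)}-1\ \le\ \frac{4\cdot10^4\,d^{3/2}H^5L}{\kappa^2}\ \Psi\big(e^{|\beta|V^*}\big).$$

**Minimax Sample Complexity.** Let $\mathsf N_B(\varepsilon)$ be the least total budget with which some learner, using at most $B$ rounds, is $\varepsilon$-optimal with probability at least $3/4$ on every $d$-dimensional linear MDP satisfying Assumption 2.1. Here the learner may choose its batch sizes adaptively.

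**Corollary 5.3.** *Let $d\ge12$, $\kappa\le1/(320d)$, $1/(H-1)\le|\beta|\le1$ and $0<\varepsilon\le1/|\beta|$. Put*
$$\mathsf T_B=\frac{e^{|\beta|H}}{\beta^2\varepsilon^2}+\Big(\frac{e^{|\beta|H}}{|\beta|\varepsilon}\Big)^{2^B/(2^B-1)}.$$
*Then*
$$\Omega(B^{-4})\,\mathsf T_B\ \le\ \mathsf N_B(\varepsilon)\ \le\ \tilde O(Bd^5H^{10}\kappa^{-4})\,\mathsf T_B .$$

*Proof.* A learner with total budget $K$ can be simulated with the schedule $(K,\dots,K)$. Theorem 5.1 and the parameter restrictions then force $\Psi(e^{|\beta|H})=O(B^2|\beta|\varepsilon)$. Solving for $K$ in each term of (3) gives the lower bound. For the upper bound, apply Theorem 5.2 with equal budgets and $V^*\le H$, and solve (3) again. Both calculations use $2^B/(2^B-1)\le2$. ∎

Fix $d,\kappa,\beta,\varepsilon$ and let $H$ grow. The corollary shows that $H^{O(1)}e^{|\beta|H}$ trajectories suffice if and only if
$$B\ge\log_2(H/\log H)-O(1).$$

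**Comparison with Existing Results.** For $B=1$ and $K\ge(e^{|\beta|(H-1)}-1)^2$, Theorem 5.1 gives
$$\mathrm{SubOpt}(\hat\pi)=\Omega\Big(\frac{e^{|\beta|(H-1)}-1}{|\beta|\sqrt K}\Big).$$
Hence the risk-sensitivity factor in Theorem 5.2 of Zhang et al. (2024) is necessary for risk-averse learning, up to replacing $H$ by $H-1$. Their variance-aware algorithm draws both datasets from the same policy. It is therefore a one-round method, and no refinement of its weights can lower its worst-case exponent.

Using the first dataset to plan the second does lower it. Write $R=e^{|\beta|H}$ and suppose the offline dataset has size $R^x$, where $0<x<2$. At constant accuracy, our theorems show that a single follow-up round needs $R^{2-x/2}$ trajectories, up to polynomial factors. The two sizes balance at $x=4/3$.

For every fixed $B$, our lower bound is exponentially larger than the tabular rate $e^{|\beta|H}$. The hard instances have many actions, but this alone does not explain the difficulty: Theorem 5.2 does not depend on the number of actions.

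## 6 Theoretical Analysis

We describe the two arguments here. Appendices A–D contain the complete proofs.

### 6.1 Proof Sketch of Theorem 5.1

The learner must choose a first action with a small probability of entering a bad state. Consider first an idealized instance. An action is $x=(x_1,\dots,x_B)$ with $x_j\in[0,1]^4$, and its failure probability is proportional to
$$e^{-|\beta|(H-1)}+\sum_jv_j\|x_j-u_j\|^2$$
for hidden points $u_j$.

The function $\|x\|^{-2}$ is locally integrable in four dimensions. So while $u_j$ is unknown, every action has expected inverse variance $O(1/v_j)$. Round $j$ then provides information of order $K_jv_{j+1}^2/v_j=1$ about the next level. After adjusting constants, each round uncovers at most one level.

This instance has dimension of order $B$. To reduce it, we store all odd levels as successive digits of four coordinates, and all even levels in four more. Squared distance would now leak the later digits through cross terms. We replace it by a Bregman divergence in which actions and parameters encode the same digits at different scales. The leakage then stays below the noise in every round.

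### 6.2 Proof Sketch of Theorem 5.2

Let $\omega_j$ be the width before round $j$, and ignore polynomial factors. By Lemma 3.1, test (6) measures average Bellman errors to accuracy $\sqrt{(Z^*+\omega_j)/K_j}$. The spanner extends this accuracy to every surviving policy.

The spanner is computed from estimated features, so the extension has an error. That error is the product of the feature error and the Bellman residual, and test (5) bounds the residual. The product has order $(K_{j-1}K_j)^{-1/2}\le\sqrt{v_j/K_j}$. Lemma 3.2 now shows that, above the level $Z^*$, the widths follow the recursion defining $v_j$.

## 7 Conclusion

The sample exponent of risk-averse learning in well-covered linear MDPs is $2^B/(2^B-1)$, where $B$ is the number of rounds. Existing offline algorithms attain the optimal one-round exponent, and any reduction requires adaptively collected data. We have not determined the sharp polynomial factors or whether an efficient algorithm attains the trade-off. Risk-seeking objectives are not treated here.

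# Appendix

## A Proofs of Lemmas 3.1 and 3.2

Let $\pi[h,w]$ be the policy $\pi$ with its $h$-th rule replaced by $\pi_{h,w}$. If $\pi\in\Pi(W)$ and $w\in W_h$, this policy also belongs to $\Pi(W)$. By the definition of the greedy rule, for all $w,\tilde w\in\mathcal W$,
$$\mathbb E_\pi[\gamma_{h-1}f_{h,w}(s_h)]=\langle m_h^{\pi[h,w]},w\rangle\le\langle m_h^{\pi[h,\tilde w]},w\rangle.\tag{7}$$
Linearity of the transitions gives
$$\mathbb E_\pi[\gamma_hf(s_{h+1})]=\langle m_h^\pi,\mu_hf\rangle.\tag{8}$$

*Proof of Lemma 3.1.* Backward induction in the exponential Bellman equation gives $\|f_h^\circ-Z_h^*\|_\infty\le(H+1-h)\rho$.

Put $y_h=\langle m_h^\pi,w_h^\circ\rangle$, and let $w_h\in W_h$ generate the $h$-th rule of $\pi$. By (7),
$$y_h\le\langle m_h^\pi,w_h\rangle+\omega\le\langle m_h^{\pi[h,w_h^\circ]},w_h\rangle+\omega\le\mathbb E_\pi[\gamma_{h-1}f_h^\circ(s_h)]+2\omega .$$
For $h=1$, the last expectation is at most $Z^*+H\rho$. For $h>1$, it is at most $y_{h-1}+\rho$ by (8). Thus
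$$y_h\le Z^*+2H\omega+(2H-1)\rho .$$

The first claim follows from $Z^\pi=\langle m_H^\pi,\mu_H1\rangle\le y_H+\rho$. The bound on $\langle m_h^\pi,w\rangle$ follows because this quantity is at most $y_h+\omega$. Finally, $\langle m_h^\pi,\mu_hf_{h+1,w'}\rangle$ equals $\langle m_{h+1}^{\pi[h+1,w']},w'\rangle$ if $h<H$, and equals $Z^\pi$ if $h=H$. Both have just been bounded. ∎

*Proof of Lemma 3.2.* Let $a_h$ be the maximum defining $\omega(W)$ with $h$ held fixed, and let $a_{H+1}=0$. For $w\in W_h$ with witness $w'$, write
$$w-w_h^\circ=(w-\mu_hf_{h+1,w'})+\mu_h(f_{h+1,w'}-f^\circ_{h+1})+(\mu_hf^\circ_{h+1}-w_h^\circ).$$
Take the inner product with $m_h^\pi$. The first and last terms have absolute values at most $\iota$ and $\rho$.

The middle term vanishes if $h=H$. Otherwise, (7) and (8) place it between
$$\langle m_{h+1}^{\pi[h+1,w']},w'-w^\circ_{h+1}\rangle\quad\text{and}\quad\langle m_{h+1}^{\pi[h+1,w^\circ_{h+1}]},w'-w^\circ_{h+1}\rangle .$$
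Therefore $a_h\le a_{h+1}+\iota+\rho$, which proves the lemma. ∎

## B Proof of Theorem 5.1

### B.1 A Multiscale Divergence of Constant Rank

Set $M=(600B)^2$, $q_j=(MK_j)^{-1/2}$ and $\alpha_1=1$. For $j\le B$, define
$$n_j=\big\lceil(MK_j\alpha_j)^{1/8}\big\rceil,\qquad\alpha_{j+1}=\alpha_j/n_j^4 .$$
For all $j\le B$,
$$\alpha_{j+1}\le q_j\sqrt{\alpha_j},\qquad\alpha_j\ge\frac{v_j}{256M}.\tag{9}$$
The first inequality is immediate. We prove the second by induction from $j$ to $j+1\le B$. If $n_j=1$, use $v_{j+1}\le v_j$. Otherwise $n_j\le2(MK_j\alpha_j)^{1/8}$, so $\alpha_{j+1}\ge q_j\sqrt{\alpha_j}/16\ge v_{j+1}/(256M)$.

Let $\mathcal U=\prod_{j=1}^B\{0,\dots,n_j-1\}^4$. For $u=(u_1,\dots,u_B)\in\mathcal U$, let $u^{[j]}$ be obtained by setting $u_{j+1},\dots,u_B$ to zero.

**Lemma B.1.** *There are maps $F,G:\mathcal U\to[0,8]$ and $\xi,\zeta:\mathcal U\to[0,1]^8$ such that*
$$D(x,u)=F(x)-\langle\xi(x),\zeta(u)\rangle+G(u)$$
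*has the following properties for all $x,u\in\mathcal U$ and $j\le B$.*

- **(a)** $0\le D(x,u)\le8$ and $D(u,u)=0$.
- **(b)** $D(x,u)\ge\alpha_j\|x_j-u_j\|^2/(8n_j^2)$.
- **(c)** $|D(x,u)-D(x,u^{[j]})|\le16\alpha_{j+1}+12q_j\sqrt{D(x,u^{[j]})}$.
- **(d)** $\|\zeta(u)-\zeta(u^{[j]})\|_\infty\le q_j$ and $|G(u)-G(u^{[j]})|\le8q_j$.

*Proof.* **Scales.** For indices up to $B$, define
$$X_1=X_2=1,\qquad X_{j+2}=X_j/n_j^2,\qquad Y_j=\alpha_j/X_j,\qquad\lambda_j=X_j/Y_j .$$
Then $Y_{j+2}\le Y_j/n_j^2$, and all $X_j$ and $Y_j$ are at most $1$.

Put $\lambda_0=1$ and note that $\lambda_1=1$. For $2\le l\le B$, the definitions give $\lambda_l=\lambda_{l-2}\,\alpha_{l-1}/\alpha_l\ge\lambda_{l-2}\ge1$. Since $Y_l^2=\alpha_l/\lambda_l$, we obtain
$$Y_l^2\le\lambda_{l-2}Y_l^2=\alpha_l^2/\alpha_{l-1}\le q_{l-1}^2.\tag{10}$$

**One coordinate.** Let $J$ be either the odd or the even levels in $\{1,\dots,B\}$. For a string $t\in\prod_{j\in J}\{0,\dots,n_j-1\}$, put
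$$\xi_J(t)=\sum_{j\in J}\frac{t_jX_j}{n_j},\qquad\zeta_J(t)=\sum_{j\in J}\frac{t_jY_j}{n_j}.$$
For $l\in J$, the levels $j\ge l$ contribute at most $X_l$ and $Y_l$ to these sums. This follows by backward induction from $1-1/n_l+1/n_l^2\le1$.

If $n_i\ge2$, the levels after $i$ therefore contribute at most $X_i/(2n_i)$ and $Y_i/(2n_i)$. So both maps take values in $[0,1]$ and are strictly increasing in lexicographic order.

Let $\chi:[0,1]\to[0,1]$ interpolate the points $(\zeta_J(t),\xi_J(t))$ linearly and be constant after the last point. It is nondecreasing. Define
$$D_J(t,t')=\int_{\zeta_J(t)}^{\zeta_J(t')}\big(\chi(z)-\xi_J(t)\big)\,dz\in[0,1].$$
Put $G_J(t)=\int_0^{\zeta_J(t)}\chi(z)\,dz$ and $F_J=\xi_J\zeta_J-G_J$. Both take values in $[0,1]$, and
$$D_J(t,t')=F_J(t)-\xi_J(t)\zeta_J(t')+G_J(t').$$

**Separation.** Suppose $t$ and $t'$ first differ at level $i$, with $|t_i-t_i'|=k\ge1$. Group the strings having their common prefix by the $i$-th digit. Between consecutive groups, $\zeta_J$ increases by at least $Y_i/(2n_i)$ and $\xi_J$ increases by at least $X_i/(2n_i)$. The function $\chi$ is linear across each such gap.

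The integral defining $D_J(t,t')$ crosses $k$ gaps. On the $m$-th gap counted from $t$, the mean of $|\chi-\xi_J(t)|$ is at least $(m-\frac12)X_i/(2n_i)$. Summing over $m$ gives
$$D_J(t,t')\ge\frac{\alpha_ik^2}{8n_i^2},\qquad|\xi_J(t)-\xi_J(t')|^2\le\Big(\frac{3kX_i}{2n_i}\Big)^2\le18\lambda_iD_J(t,t').\tag{11}$$
For $j>i$ we have $\alpha_i/n_i^2\ge\alpha_j$, and for $j<i$ the digits agree. Hence, for every $j\in J$,
$$D_J(t,t')\ge\alpha_j(t_j-t'_j)^2/(8n_j^2).\tag{12}$$

**Stability.** Suppose $t'$ and $t''$ agree before level $l\in J$, where $l\ge2$. Their $\zeta_J$-values differ by at most $Y_l$, and $\chi$ varies by at most $X_l$ between those values. Thus, for any $t$,
$$|D_J(t,t'')-D_J(t,t')|\le Y_l\big(|\xi_J(t)-\xi_J(t')|+X_l\big).$$
If $t$ also agrees with $t'$ before level $l$, this is at most $2\alpha_l$. Otherwise their first difference is at some $i\le l-2$, and we apply (11), $\lambda_i\le\lambda_{l-2}$ and (10). In both cases,
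$$|D_J(t,t'')-D_J(t,t')|\le2\alpha_l+q_{l-1}\sqrt{18D_J(t,t')}.\tag{13}$$

**Eight coordinates.** An element of $\mathcal U$ consists of eight strings, one for each parity and each of the four components. Let $\xi$ and $\zeta$ collect their scalar encodings. Let $F$, $G$ and $D$ be the corresponding sums. Property (a) is immediate, and (12) gives (b).

Truncation after level $j$ changes a string only from its first level $l>j$ onward, if there is such a level. In that case $\alpha_l\le\alpha_{j+1}$. Also $q_{l-1}\le q_j$, because $j\le l-1\le B-1$. Summing (13) over the eight strings and applying Cauchy–Schwarz proves (c). Finally, (10) and $0\le\chi\le1$ prove (d). ∎

### B.2 The Hard Instances

Let $\tau=e^{-|\beta|(H-1)}$ and
$$\Delta=\min_{j\le B}q_j\sqrt{\max\{\tau,\alpha_j\}} .$$
Then $\Delta\le q_j\le1$ for all $j$. By (9), $\max\{\tau,\alpha_j\}\ge(\tau+v_j)/(512M)$, so
$$\Delta\ge\frac{\tau\,\Psi(1/\tau)}{23M}.\tag{14}$$

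**Features.** There are two states, *good* and *bad*, and $s_1$ is good. Every feature has the form $\phi=2^{-1/2}(1,b,z)$, where $b\in\{0,1\}$ and $z\in\mathbb R^{d-2}$. In the good state there are three kinds of action.

- A *main action* $(x,y)\in\mathcal U\times\{\pm1\}$ has $b=0$ and $z=\frac1{10}(F(x),\xi(x),y,0,\dots,0)$.
- A *probe* has $b=0$ and $z=\frac12e_1\pm\frac14e_i$, where $1\le i\le d-2$.
- The *exit* has $b=1$ and $z=0$.

In the bad state, every action has $b=1$ and $z=0$. In all cases $\|\phi\|\le1$.

**Dynamics.** Instances are indexed by $(u,\sigma)\in\mathcal U\times\{\pm1\}$. Put
$$p_0=\frac{\tau+\Delta/2+G(u)}{50},\qquad\nu=(1,-\zeta(u),-\sigma\Delta/2,0,\dots,0).$$
At step 1, the reward is zero and the next state is bad with probability
$$p=p_0+b/4+\langle z,\nu\rangle/5.$$
At later steps, the reward is $1-b$ and the next state is bad with probability $b$.

For a main action,
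$$p(x,y)=\frac{\tau+D(x,u)+\Delta\mathbf 1\{y\ne\sigma\}}{50}\in[0,1/5].\tag{15}$$
For a probe, $\langle z,\nu\rangle\in[1/4,3/4]$. Since $0\le p_0\le0.19$, the probes and the exit have $p\in[1/20,1/2]$.

**Normalization.** At step 1, take $\theta_1=0$ and
$$\mu_1(\text{bad})=\sqrt2\,(p_0,\tfrac14,\tfrac\nu5),\qquad\mu_1(\text{good})=\sqrt2\,(1-p_0,-\tfrac14,-\tfrac\nu5).$$
Since $\|\nu/5\|^2\le0.37$, their norms sum to at most $\sqrt2(1+2\sqrt{1/16+0.37})<\sqrt{12}$.

At later steps, take $\mu_h(\text{bad})=\sqrt2(0,1,0)$ and $\mu_h(\text{good})=\theta_h=\sqrt2(1,-1,0)$. The two norms sum to $2+\sqrt2<\sqrt{12}$. Thus every instance is a linear MDP as defined in Section 2.

**Coverage.** At step 1, let $\pi^0$ take the exit with probability $1/2$ and a uniformly random probe otherwise. At later steps, let it always take a uniformly random probe.

At every step, the feature has $b=1$ with probability in $[1/20,1/2]$, and otherwise it is the feature of a uniform probe. For $w=(w_0,w_1,\bar w)$, put $a=w_0+\bar w_1/2$ and $a'=w_0+w_1$. Then
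$$\mathbb E_{\pi^0}(\phi^\top w)^2\ge\frac{a'^2}{40}+\frac{a^2}{4}+\frac{\|\bar w\|^2}{64d},\qquad\|w\|^2\le5(a^2+a'^2+\|\bar w\|^2).$$
Hence Assumption 2.1 holds with $\kappa=1/(320d)$.

**Values.** Every policy satisfies $Z^\pi\ge\tau+(1-\tau)\mathbb E_\pi[p(a_1)]$, with equality if it never takes the exit after step 1. The smallest value of $p$ is $\tau/50$, attained at $(u,\sigma)$. In particular, $Z^*\le2\tau$.

Every action outside $\mathcal U\times\{\sigma\}$ has $p\ge(\tau+\Delta)/50$. Let $\mathcal E$ be the event that the first rule of $\hat\pi$ gives $\mathcal U\times\{\sigma\}$ probability at most $1/2$. On $\mathcal E$,
$$\frac{Z^{\hat\pi}-Z^*}{Z^*}\ge\frac{(1-\tau)\Delta}{200\,\tau}.\tag{16}$$

### B.3 Information Gained in One Round

Draw $(u,\sigma)$ uniformly. Let $\bar p_j$ be the function $p$ with $u$ replaced by $u^{[j]}$ and $\Delta$ replaced by zero. It depends only on $u_1,\dots,u_j$, and it satisfies the same range bounds as $p$.

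**Lemma B.2.** *For every fixed action $a$ and every $j\le B$,*
$$\mathbb E\Big[\big(\sqrt{p(a)}-\sqrt{\bar p_j(a)}\big)^2\ \Big|\ u_1,\dots,u_{j-1}\Big]\le5000\,q_j^2 .$$

*Proof.* For a probe or the exit, Lemma B.1(d) and $\Delta\le q_j$ give $|p-\bar p_j|\le11q_j/50$. Since $p\ge1/20$, the squared difference of the square roots is at most $q_j^2$.

For a main action $(x,y)$, put
$$P=50p,\qquad Q=50\bar p_j=\tau+D(x,u^{[j]}),\qquad S=16\alpha_{j+1}+\Delta .$$
Lemma B.1(c) gives $|P-Q|\le S+12q_j\sqrt Q$. Let $t=|\sqrt P-\sqrt Q|-12q_j$. Then $t(\sqrt P+\sqrt Q)\le S$. Since $\sqrt P+\sqrt Q\ge\max\{t,\sqrt Q\}$, we have $t\le\min\{\sqrt S,S/\sqrt Q\}$. Therefore
$$(\sqrt P-\sqrt Q)^2\le288q_j^2+2\min\{S,S^2/Q\}.\tag{17}$$

By (9), $S\le17q_j\sqrt{\max\{\tau,\alpha_j\}}$. If $\tau\ge\alpha_j$, the minimum in (17) is at most $289q_j^2$.

Suppose instead that $\tau<\alpha_j$. The event $u_j=x_j$ has probability $n_j^{-4}=\alpha_{j+1}/\alpha_j$. For $k\ge1$, at most $80k^3$ points of $\mathbb Z^4$ have sup norm $k$. Lemma B.1(b) therefore gives
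$$\mathbb E\Big[\frac{\mathbf 1\{u_j\ne x_j\}}{Q}\Big]\le\frac{8n_j^2}{\alpha_j}\cdot\frac1{n_j^4}\sum_{k=1}^{n_j-1}\frac{80k^3}{k^2}\le\frac{320}{\alpha_j}.$$
Consequently,
$$\mathbb E\min\{S,S^2/Q\}\le\frac{S\alpha_{j+1}+320S^2}{\alpha_j}\le(17+320\cdot289)\,q_j^2 .$$
In either case, substituting into (17) and dividing by $50$ proves the claim. ∎

### B.4 Combining the Rounds

All rewards, and all transitions after step 1, are common to the family. So each trajectory can be simulated from its first action and one Bernoulli observation. In each round, all first actions are determined by earlier observations and independent randomness.

For $0\le k\le B$, let $\mathbf P^{(k)}$ be the joint law of $(u,\sigma)$, the interaction and the output when each round $j\le k$ is answered using $\bar p_j$ and later rounds are answered using $p$. Thus $\mathbf P^{(0)}$ is the true experiment.

The laws $\mathbf P^{(j-1)}$ and $\mathbf P^{(j)}$ differ only in how round $j$ is answered. In both, the earlier answers depend on the instance only through $u_1,\dots,u_{j-1}$. These levels and the actions $a^1,\dots,a^{K_j}$ of round $j$ are therefore jointly independent of $(u_j,\dots,u_B,\sigma)$.

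Condition on the instance, the past and these actions, and apply Lemma D.4. Jensen's inequality and Lemma B.2 then give
$$\mathrm{TV}(\mathbf P^{(j-1)},\mathbf P^{(j)})\le\Big(2\sum_{i=1}^{K_j}\mathbb E\big(\sqrt{p(a^i)}-\sqrt{\bar p_j(a^i)}\big)^2\Big)^{1/2}\le\frac{100}{\sqrt M}=\frac1{6B}.$$

Under $\mathbf P^{(B)}$, the output is independent of $\sigma$. At most one sign can receive probability greater than $1/2$, so $\mathbf P^{(B)}(\mathcal E)\ge1/2$. It follows that $\mathbf P^{(0)}(\mathcal E)\ge1/3$, and hence $\mathcal E$ has probability at least $1/3$ on some instance. Equations (1), (14) and (16) complete the proof, with $c=10^{-10}$. ∎

## C Proof of Theorem 5.2

**Concentration.** The sample-size condition gives $\eta_j\le1/(2H\sqrt d)$ and $k_j\ge K_j/(4dH)$. We also have $\rho\le\eta_j$ and $\rho\le L/k_j$.

For each $j$ and $h$, apply Lemma D.1, in Frobenius norm, to the first $N_j$ trajectories of $\pi^0$. Use the centered variables
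$$\phi\phi^\top-\mathbb E[\phi\phi^\top]\qquad\text{and}\qquad\phi\,\big(g(s_{h+1})-\mathbb P_hg(s_h,a_h)\big)^\top,$$
where $\phi=\phi(s_h,a_h)$. Here $g$ ranges over the functions $f_{h+1,w}$ and, if $h<H$, the functions $\psi_{h+1}(\cdot,\pi_{h+1,w}(\cdot))$. These functions are defined with the true rewards and do not depend on the data. Each centered variable has norm at most $2$.

When all the resulting bounds hold, we have after round $j$
$$\Lambda_h\succeq\tfrac12N_j\kappa I,\qquad\|\hat\mu_hg-\mu_hg\|_F\le\eta_j.\tag{18}$$
In particular, the algorithm recovers the rewards exactly.

Conditionally on the earlier rounds, Lemma D.2 applies to each empirical mean in (6). Each square root is then within $\sqrt{L/k_j}$ of its population value.

There are at most $5BdH|\mathcal W|$ events in total, and each fails with probability at most $2e^{-L}$. All of them hold with probability at least $1-\delta$. We work on this event.

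**Consequences of the tests.** The pair $(w_h^\circ,w_{h+1}^\circ)$ passes (5) by (18). Its two population means in (6) differ by at most $\rho$, so their square roots differ by at most $\sqrt{L/k_j}$. It therefore passes (6) as well. By induction, every $W^j$ is valid.

Write $\omega_j=\omega(W^j)$ and $U_j=Z^*+3H(\omega_j+\rho)$. Suppose $(w,w')$ passes the tests at step $h$ of round $j$, and put $e=w-\mu_hf_{h+1,w'}$. Then
$$\|e\|\le3\eta_j,\qquad|\langle m_h^\pi,e\rangle|\le10\sqrt{LU_j/k_j}\quad\text{for }\pi\in\mathcal P_h.\tag{19}$$
For the second bound, the population square roots differ by at most $5\sqrt{L/k_j}$, and Lemma 3.1 bounds their sum by $2\sqrt{U_j}$.

**Error of the mean features.** Fix $\pi\in\Pi(W^1)$. Let $T_h=(\mu_hg_{h+1}^\pi)^\top$ and let $\hat T_h$ be its estimate after round $j$. Then $m_{h+1}^\pi=T_hm_h^\pi$. For $h<t$,
$$T_{t-1}\cdots T_h=\int\mathbb E_\pi\big[e^{\beta(r_{h+1}+\dots+r_t)}\phi(s_t,a_t)\mid s_{h+1}=s\big]\,\mu_h(s)^\top ds .$$
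Every such product has operator norm at most $\sqrt d$, as does the empty product. Moreover,
$$\hat m_t^\pi-m_t^\pi=\sum_{h<t}T_{t-1}\cdots T_{h+1}(\hat T_h-T_h)\hat m_h^\pi .$$
Induction on $t$, using $2H\sqrt d\,\eta_j\le1$, gives $\|\hat m_t^\pi\|\le2$ and
$$\|\hat m_t^\pi-m_t^\pi\|\le2H\sqrt d\,\eta_j.\tag{20}$$

**Recursion for the width.** Let $j\ge2$ and $\pi\in\Pi(W^j)$. The spanner gives $\hat m_h^\pi=\sum_{\pi'\in\mathcal P_h}c_{\pi'}\hat m_h^{\pi'}$ with $|c_{\pi'}|\le1$. These estimates were computed after round $j-1$, so (20) implies
$$\Big\|m_h^\pi-\sum_{\pi'\in\mathcal P_h}c_{\pi'}m_h^{\pi'}\Big\|\le4d^{3/2}H\eta_{j-1}.$$
Together with (19), this yields
$$|\langle m_h^\pi,e\rangle|\le10d\sqrt{LU_j/k_j}+12d^{3/2}H\eta_{j-1}\eta_j .$$

Since $N_i\ge K_i/2$ for all $i$, inequality (2) gives
$$\eta_{j-1}\eta_j\le72L\kappa^{-2}\sqrt{v_j/K_j}.$$
For all $j\le B$ we also have $\rho\le v_j$ and $\rho\le\sqrt{v_j/K_j}$. In particular, $U_j\le3H(Z^*+v_j+\omega_j)$. Applying Lemma 3.2 to $W^{j+1}$ gives
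$$\omega_{j+1}\le35d^{3/2}H^2\sqrt{\frac{L(Z^*+v_j+\omega_j)}{K_j}}+\frac{865d^{3/2}H^2L}{\kappa^2}\sqrt{\frac{v_j}{K_j}}.\tag{21}$$
This also holds for $j=1$, where the first bound in (19) and Lemma 3.2 give $\omega_2\le4H\eta_1$.

**Solving the recursion.** Let $A=10^4d^{3/2}H^4L/\kappa^2$. Because $\kappa\le1/d$,
$$35d^{3/2}H^2\sqrt L\le\sqrt{A/8},\qquad865d^{3/2}H^2L/\kappa^2\le A/2 .$$
Whenever $\omega_j\le A(Z^*+v_j)$, inequality (21) therefore implies
$$\omega_{j+1}\le A\sqrt{(Z^*+v_j)/K_j}.\tag{22}$$
The hypothesis holds for $j=1$. For $j<B$, inequality (2) gives
$$(Z^*+v_j)/K_j\le Z^*v_{j+1}+v_{j+1}^2\le(Z^*+v_{j+1})^2,$$
so the hypothesis passes to $j+1$. Thus (22) holds for every $j\le B$.

The candidate sets are nested, so their widths are nonincreasing. Lemma 3.1 now gives
$$Z^{\hat\pi}-Z^*\le2H(\omega_{B+1}+\rho)\le4HA\min_{j\le B}\sqrt{\frac{Z^*+v_j}{K_j}}=4HA\,Z^*\,\Psi(1/Z^*).$$
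Since $1/Z^*=e^{|\beta|V^*}$, the theorem follows from (1). ∎

## D Additional Technical Lemmas

**Lemma D.1 (Pinelis, 1994, Theorem 3.5).** *For $n$ independent, centered random vectors of norm at most $2$ in a Euclidean space, their average has norm at most $3\sqrt{L/n}$ with probability at least $1-2e^{-L}$.*

**Lemma D.2 (consequence of Hoeffding, 1963, Theorem 1).** *If $\bar X$ averages $n$ i.i.d. variables in $[0,1]$ with mean $p$, then $|\sqrt{\bar X}-\sqrt p|\le\sqrt{L/n}$ with probability at least $1-2e^{-L}$.*

Indeed, Hoeffding bounds the tail beyond $q$ by $e^{-n\,\mathrm{kl}(q,p)}$, and the Bernoulli relative entropy satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

**Lemma D.3 (Awerbuch and Kleinberg, 2008).** *Every finite set in $\mathbb R^d$ has a barycentric spanner: a subset of at most $d$ vectors that expresses every member as a linear combination with coefficients in $[-1,1]$.*

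**Lemma D.4.** *If $p_i,p_i'\in[0,1/2]$, then*
$$\mathrm{TV}\Big(\bigotimes_i\mathrm{Ber}(p_i),\bigotimes_i\mathrm{Ber}(p_i')\Big)^2\le2\sum_i\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2 .$$

*Proof.* The squared Hellinger distance $\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$ dominates $\mathrm{TV}(P,P')^2$ and is subadditive over products. For $p,p'\le1/2$, we have $|\sqrt{1-p}-\sqrt{1-p'}|\le|\sqrt p-\sqrt{p'}|$. ∎
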